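# Restarted Negative Momentum Needs No Shared Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarting Aggregated Momentum (Fang et al. 2025) ties each player of a zero-sum game to an attachment point that moves every $k$ iterations. Its analysis, like those of related moving-reference methods, has both players move these points at the same moment. We show that this coordination is unnecessary. With the entropy regularizer, each player may choose its own momentum coefficient, step size, restart interval and phase. Once both intervals exceed a threshold that does not depend on the game, the last iterate converges to a Nash equilibrium in every zero-sum matrix or extensive-form game. The rate is linear if the matrix game has a unique equilibrium. The theorem relies on each player having a single periodic clock. Convergence can fail if one player's intervals vary between $k$ and $k+1$, or if different information sets restart at different phases.

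## Introduction

Constrained minimax problems $\min_{x}\max_{y} f(x,y)$ are commonly solved by letting two online learners play each other. The iterates of the classical learners circle the equilibrium. A successful remedy pulls each player toward a reference strategy that is refreshed from time to time (Pérolat et al. 2021; Abe et al. 2024). Fang et al. (2025) obtain such a pull from negative momentum. In their Restarting Aggregated Momentum (RAM), a buffer of past updates acts as a spring, and emptying it moves the spring's attachment point.

Each player holds its own buffer, but one counter empties both. This matters because a new attachment point depends almost entirely on the last $O(1/|\beta|)$ gradients before the restart, where $\beta$ is the momentum coefficient. Players with different counters therefore learn from nearly disjoint parts of the play, and the zero-sum cancellation behind the usual proofs is lost. We ask two questions:

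- Does RAM converge when each player restarts on its own clock?
- Which properties of the clocks does convergence require?

Our contributions are as follows:

- We find a Lyapunov function for two unrelated periodic clocks. It contains the value of the regularized game, multiplied by the time difference between the players' latest restarts.
- We prove last-iterate convergence for the actual finite-buffer algorithm. Intervals of length $O(|\beta|^{-5/2})$ suffice, whatever the game, the phases and the ratio of the intervals.
- We show by counterexamples that neither periodicity nor having one clock per player can be dropped.

## Related Work

**Moving reference strategies.** Sokota et al. (2023) prove linear convergence for a fixed reference. Pérolat et al. (2021) and Abe et al. (2023) reach an exact equilibrium by solving each regularized game and then replacing both references together. The proof of Theorem 4 of Fang et al. (2025) likewise identifies each new attachment point with an exact regularized equilibrium. Abe et al. (2024) allow a finite common interval, tuned to the horizon. Savcı (2026) replaces restarts by a running average and leaves global convergence open. We know of no earlier guarantee for unsynchronized periodic restarts.

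**Block updates.** With exact inner solutions, synchronized restarts form a Bregman proximal point method (Eckstein 1993). Private clocks apply the proximal map one block at a time. General results for such iterations in Euclidean geometry use random blocks (Combettes and Pesquet 2015) or damped steps (Chow, Wu, and Yin 2017). Our steps are deterministic and undamped, and Theorem 4 shows that monotonicity alone does not make them converge.

**Other techniques.** Adding a payoff term to a distance is familiar from alternating gradient descent-ascent (Bailey, Gidel, and Piliouras 2020). Lemma 7 couples mirror descent with a running average, as in accelerated mirror descent (Krichene, Bayen, and Bartlett 2015). Feng et al. (2023) destabilize negative momentum with periodically changing payoffs, whereas our counterexamples keep the game fixed.

## Preliminaries

### Problem Formulation

Let $f(x,y)=x^\top Gy$ with $G\in[-1,1]^{M\times N}$. Player $x\in\Delta^M$ minimizes and player $y\in\Delta^N$ maximizes. We write $z=(x,y)$ and let $v$ be the value of the game. The duality gap of $z$ is $\max_{y'}f(x,y')-\min_{x'}f(x',y)$.

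### RAM with Private Clocks

Player $x$ has momentum coefficient $\beta_x=-b_x<0$, step size $\eta_x$ and attachment point $a^x_t$. Put $q_x=1-b_x$ and $\tau_x=b_x/\eta_x$, and use the same notation for $y$. With the entropy regularizer, RAM is the algorithm MoMWU:

$$
\begin{aligned}
\ln x_{t+1}&=q_x\ln x_t+b_x\ln a^x_t-\eta_x(Gy_t-\nu^x_t\mathbf 1),\\
\ln y_{t+1}&=q_y\ln y_t+b_y\ln a^y_t+\eta_y(G^\top x_t-\nu^y_t\mathbf 1).
\end{aligned}\tag{1}
$$

The scalars $\nu^x_t,\nu^y_t$ normalize the strategies. If $x$ *restarts* at time $t$, then $a^x_{t+1}=x_t$. Otherwise $a^x_{t+1}=a^x_t$.

Player $x$ restarts when $t\equiv\phi_x \pmod{k_x}$, and player $y$ when $t\equiv\phi_y\pmod{k_y}$. An *epoch* of a player is the interval between two of its consecutive restarts. Equal parameters, zero phases and $a_0=z_0$ give Algorithm 1 of Fang et al.

Let $D_x(u,u')=\tau_x\mathrm{KL}(u\|u')$, define $D_y$ likewise, and put $D=D_x+D_y$ on profiles. Attachment points $a=(a^x,a^y)$ define the *modified game*

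$$\mathcal L_a(x,y)=f(x,y)+D_x(x,a^x)-D_y(y,a^y).$$

Its value is denoted by $v(a)$, and its equilibrium $z^\circ$ satisfies

$$x^\circ\propto a^x e^{-Gy^\circ/\tau_x},\qquad y^\circ\propto a^y e^{G^\top x^\circ/\tau_y}.\tag{2}$$

We write $A=D_x(x^\circ,a^x)$ and $B=D_y(y^\circ,a^y)$ for the energies stored in the two springs.

## Methods

### The Restart Mechanism

A restart by $x$ lowers $v(a)$, and a restart by $y$ raises it. Inside an epoch of $y$ only $x$ restarts, so $y$ ends its epoch at the lowest modified value of that epoch. Similarly, $x$ ends each of its epochs at the highest. The time average of $v(a)$ thus separates the average values that the two players register. This inequality replaces the lost cancellation.

The idea is clearest in the *settled model*, in which a restarting player copies its component of $z^\circ$.

**Proposition 1.** *Let $z^*$ be a Nash equilibrium, and let $s_x,s_y$ be the players' latest restart times. In the settled model, the following quantity never increases:*

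$$\Phi=k_xD_x(x^*,a^x)+k_yD_y(y^*,a^y)+(s_x-s_y)\,\big(v(a)-v\big).$$

### Generalization to Finite Buffers

Long buffers do not reduce (1) to the settled model. If $k_x$ and $k_y$ are coprime, one player infinitely often restarts a few steps after the other, while the strategies are still swinging.

We show that such restarts are harmless. After $x$ restarts, the running average of its play, as recorded in the buffer of $y$, behaves like a damped particle released from rest. Up to negligible errors, it cannot climb above its starting height.

Fix $b\in(0,2/3]$. Each player $i\in\{x,y\}$ independently picks a phase and parameters with

$$-\tfrac23\le\beta_i\le-b,\qquad 0<\eta_i\le\tfrac12\sqrt b,\qquad k_i\ge k_0:=c\,b^{-5/2},\tag{3}$$

where $c$ is a sufficiently large absolute constant. This covers every pair $(\beta,\eta)$ allowed in Theorem 2 of Fang et al.

**Theorem 2.** *Under (3), the following hold for every $G$ and all $z_0,a_0$ of full support.*

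1. *The iterates $z_t$ converge to a Nash equilibrium.*
2. *If the equilibrium is unique, the convergence is linear, with game-dependent constants.*
3. *If $z_0=a_0$ is uniform, a weighted average of the first $T$ iterates has duality gap at most $C\ln(2MN)/T$. The weights and $C$ depend only on the players' parameters.*

Complete proofs are in the Appendix.

**Implementation for Extensive-Form Games.** The dilated entropy with unit weights has conjugate $\theta\mapsto\ln\sum_u e^{\langle u,\theta\rangle}$, where $u$ ranges over the vertices of the treeplex (see Bai et al. 2022). RAM is linear in $\theta$, so its dilated version DMoMWU is the sequence-form image of (1) on the reduced normal form. Since $k_0$ is independent of dimension, Theorem 2 applies with the same threshold to every two-player zero-sum game with perfect recall and payoffs in $[-1,1]$.

## Counterexamples

In this section both players use $\beta=-b$ and the same $\eta\le\sqrt b/2$.

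### Normal-Form Games

By Theorem 2, the interval pairs $(k,k)$ and $(k+1,k)$ both converge. Switching between them need not.

**Theorem 3.** *For every $k\ge k_0$ there is a rescaling of matching pennies with the following property. For every non-equilibrium $z_0=a_0$ of full support, there is a restart schedule under which $z_t$ does not converge to the equilibrium. All epochs of $y$ in this schedule have length $k$, and all epochs of $x$ have length $k$ or $k+1$.*

### Extensive-Form Games

One could also give each information set its own counter. This can fail even when all periods agree.

**Theorem 4.** *There is a zero-sum game with a unique equilibrium and two information sets per player such that, for all sufficiently large even $k$, the following holds. Let each player's first information set restart at $t\equiv0$ and its second at $t\equiv k/2\pmod k$. Then, for almost every $(z_0,a_0)$, DMoMWU does not converge to the equilibrium.*

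Treating the information sets as players gives a four-player zero-sum polymatrix game with two periodic clocks. Theorem 2 therefore does not extend to monotone games.

## Conclusion

In two-player zero-sum games, restarted negative momentum converges without any agreement on restart times, provided that each player keeps one periodic clock. Our threshold $k_0$ is not optimized and exceeds the intervals used in the experiments of Fang et al. The players also still take their gradient steps simultaneously. Shorter buffers, asynchronous gradient steps and the regret-matching variants remain to be studied with private clocks.

## Appendix: Theoretical Proofs

Every statement below has a mirror image, in which the players are exchanged and values change sign.

### Proof of Proposition 1

Let $x$ alone restart at $t=s_x+k_x\ge s_y$, producing attachment points $a'$. By (2),

$$D_x(x^*,x^\circ)-D_x(x^*,a^x)=f(x^*,y^\circ)-f(z^\circ)-A\le v-v(a)-B.$$

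Also $v(a')\le\max_y\mathcal L_{a'}(x^\circ,y)=v(a)-A$. Since $s_x$ increases by $k_x$, the change in $\Phi$ is at most

$$-k_xB+(t-s_y)\big(v(a')-v(a)\big)\le-k_xB-(t-s_y)A.$$

If both players restart, $s_x-s_y$ changes from $k_y-k_x$ to $0$. The first display and its mirror image then bound the change by $-k_xB-k_yA$. ∎

### Proof of Theorem 2

**Conventions.** Put $q=1-b\ge1/3$ and $K=\max(k_x,k_y)$. We use three kinds of constants:

- $O(\cdot)$ hides absolute constants.
- $\Gamma$ denotes a quantity $\exp(O(b^{-1/2}))$ that may change from line to line. It absorbs powers of $1/b$.
- $C$ may depend on all the players' parameters, but not on the game.

A subscript $t$ on $\mathcal L,z^\circ,v,A,B$ refers to the modified game at $a_t$. Define the transient and the residual by

$$E_t=D_x(x^\circ_t,x_t)/b_x+D_y(y^\circ_t,y_t)/b_y,\qquad R_t=A_t+B_t+E_t.$$

By (2),

$$\mathcal L_t(x,y)=v_t+D_x(x,x^\circ_t)-D_y(y,y^\circ_t)+(x-x^\circ_t)^\top G(y-y^\circ_t).\tag{4}$$

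Let $H_t(u)=\max_y\{f(u,y)-D_y(y,a^y_t)\}$. Its maximizer $\sigma_t(u)$ satisfies

$$\tau_y\ln\sigma_t(u)=\tau_y\ln a^y_t+G^\top u-H_t(u)\mathbf 1,$$

and $y^\circ_t=\sigma_t(x^\circ_t)$. Since $\tau_x\tau_y\ge4b$, Pinsker's inequality and Hoeffding's lemma give

$$|(u-u')^\top G(w-w')|\le\sqrt{D_x(u,u')D_y(w,w')/b},\tag{5}$$

$$\frac{\tau_y}2\|\sigma_t(u)-\sigma_t(u')\|_1^2\le D_y(\sigma_t(u),\sigma_t(u'))\le\frac{\|u-u'\|_1^2}{2\tau_y}\le\frac{D_x(u,u')}{4b}.\tag{6}$$

Write $\operatorname{osc}$ for the largest entry of a vector minus the smallest, and let $o_t=\operatorname{osc}(\ln x_t-\ln a^x_t)$. With or without a restart, (1) gives

$$o_{t+1}\le\max(q_x,b_x)\,o_t+2\eta_x\le(1-b_x/2)\,o_t+2\eta_x.$$

So $o_t\le5/\tau_x$ from some time $t_0$ on, and likewise for $y$. If $a_0=z_0$, we can take $t_0=0$. From now on $t\ge t_0$. Each log-probability then changes by at most $7\eta_i$ per step, $R_t=O(1/b)$, and $|v_t|\le1$.

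Call two strategies *near* if their log-ratios are $O(b^{-1/2})$. The profiles $z_t,z_{t+1},a_t,a_{t+1},z^\circ_t,z^\circ_{t+1}$ are mutually near, and every $\sigma_t(u)$ is near $a^y_t$.

**Lemma 5.** *Let $u,u',w,w'$ be mutually near strategies of player $i$.*

1. $D_i(u,u')\le\Gamma\big(D_i(u,w)+D_i(w,u')\big)$ *and* $D_i(u,u')\le O(b^{-1/2})D_i(u',u)$.
2. $\tau_i|\langle u-u',\ln w-\ln w'\rangle|\le\Gamma\sqrt{D_i(u,u')D_i(w,w')}$.
3. $|D_i(u,w)-D_i(u',w)|\le\frac12D_i(u',w)+\Gamma D_i(u,u')$.

*Proof.* Let $s_j=\ln(u_j/u'_j)$. Then $\mathrm{KL}(u\|u')=\sum_j u'_j\varphi(s_j)$ and $\mathrm{KL}(u'\|u)=\sum_j u'_j\chi(s_j)$, where $\varphi(s)=se^s-e^s+1$ and $\chi(s)=e^s-1-s$. Both functions vanish to second order at $0$, and $\varphi''=(1+s)\chi''$. This gives the second claim of part 1.

Next, $\frac12s^2e^{-|s|}\le\varphi(s)\le\frac12s^2e^{|s|}$. Up to factors $\Gamma$, all these KL divergences are therefore squared distances between logarithms in the single norm $\|\theta\|^2=\sum_j u_j\theta_j^2$. The triangle and Cauchy–Schwarz inequalities give the rest of parts 1 and 2. Part 3 follows from part 2 and the three-point identity. ∎

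**Lemma 6.**

1. *We have $D(z^\circ_t,z_{t+1})\le E_t$. If nobody restarts at $t$, then $E_{t+1}\le qE_t$.*
2. *Each of $\nu^y_t$, $H_t(x_t)$ and $H_t(x_{t+1})$ is within $A_t/2+\Gamma E_t$ of $v_t-A_t$.*
3. *We have $R_{t+1}+|v_{t+1}-v_t|+|v_t-f(z_t)|\le\Gamma R_t$. If $x$ alone restarts at $t$, then $E_{t+1}\le\Gamma(E_t+A_t)$ and $v_{t+1}\le v_t-A_t/2+\Gamma E_t$.*

*Proof.* Part 1 is the fixed-reference argument of Sokota et al. and Fang et al. By (1) and (2),

$$
\begin{aligned}
\mathrm{KL}(x^\circ\|x_{t+1})={}&q_x\mathrm{KL}(x^\circ\|x_t)-q_x\mathrm{KL}(x_{t+1}\|x_t)-b_x\mathrm{KL}(x_{t+1}\|x^\circ)\\&-\eta_x(x_{t+1}-x^\circ)^\top G(y_t-y^\circ).
\end{aligned}
$$

Divide by $\eta_x$ and add the mirror image. The bilinear terms sum to

$$(x_{t+1}-x^\circ)^\top G(y_{t+1}-y_t)-(x_{t+1}-x_t)^\top G(y_{t+1}-y^\circ).$$

By Pinsker's inequality the four negative terms absorb them, because $\eta_x\eta_y\le b/4\le\min(b_xq_y,b_yq_x)$.

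For part 2, pair (1) with $y_t$ to get

$$\nu^y_t=\mathcal L_t(z_t)-D_x(x_t,a^x_t)+D_y(y_t,y_{t+1})/b_y.$$

Also $H_t(u)=\max_y\mathcal L_t(u,y)-D_x(u,a^x_t)$. Now apply (4), (5), part 1 and Lemma 5.

For part 3, subtract the logarithms of (2) at times $t$ and $t+1$, scale by $\tau_x$ and $\tau_y$, and pair with $z^\circ_{t+1}-z^\circ_t$. The bilinear terms cancel, and Lemma 5(2) yields

$$D(z^\circ_{t+1},z^\circ_t)\le\Gamma D(a_{t+1},a_t).$$

The right side is at most $\Gamma R_t$, and at most $\Gamma(E_t+A_t)$ if $x$ alone restarts. Lemma 5(1) now bounds $R_{t+1}$ and $E_{t+1}$. Evaluating (4) at $z_t$ shows that $v_t$ and $v_{t+1}$ are both within $\Gamma R_t$ of $f(z_t)$. Finally, if $x$ alone restarts, then $v_{t+1}\le\max_y\mathcal L_{t+1}(x_t,y)=H_t(x_t)$, and part 2 applies. ∎

The next lemma handles a restart that occurs during the swing caused by the previous one.

**Lemma 7.** *Let $x$ alone restart at $r$, and let the next restart be by $y$ alone at $s>r$. Then there is $\xi\ge0$ such that*

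$$\sum_{t=r+1}^{s-1}b_yq_y^{s-1-t}\big(\nu^y_t-v_r+A_r/2\big)\le-\xi/2+\Gamma E_r,\tag{7}$$

$$v_r-v_{s+1}\le O(1/b)\,(\xi+A_r+A_{s+1}+B_{s+1})+\Gamma E_r.\tag{8}$$

*Proof.* Write $H=H_r$ and $\sigma=\sigma_r$. For $r<t\le s$ define

$$\bar x_{r+1}=x_{r+1},\qquad\bar x_{t+1}=q_y\bar x_t+b_yx_t,\qquad y'_t=\sigma(\bar x_t),\qquad\zeta_t=\ln y_t-\ln y'_t.$$

Substitution in (1) gives

$$\tau_y\zeta_{t+1}=q_y\tau_y\zeta_t+\big[H(\bar x_{t+1})-q_yH(\bar x_t)-b_y\nu^y_t\big]\mathbf 1.\tag{9}$$

Thus $\zeta_t=q_y^{t-r-1}\zeta_{r+1}$ modulo constants. By (6) and Lemma 6(1), $D_y(y_{r+1},y'_{r+1})\le\Gamma E_r$. Pairing $\zeta_t$ with $y_t-y'_t$ and using Lemma 5(2), we obtain

$$D_y(y_t,y'_t)\le\Gamma q^{t-r}E_r.\tag{10}$$

Define the potential energy $\Psi(u)=H(u)+D_x(u,x_r)$ and the kinetic energy $U_t=\mathrm{KL}(\bar x_t\|x_t)/\eta_x$. By convexity, $\mathrm{KL}(\bar x_{t+1}\|x_t)\le q_y\mathrm{KL}(\bar x_t\|x_t)$. The three-point identity for the update of $x$ therefore gives

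$$U_{t+1}\le q_xq_yU_t+D_x(\bar x_{t+1},x_r)-D_x(x_{t+1},x_r)+(\bar x_{t+1}-x_{t+1})^\top Gy_t.$$

Convexity of $H$ and of $D_x(\cdot,x_r)$ gives

$$\frac{\Psi(\bar x_{t+2})-\Psi(\bar x_{t+1})}{b_y}\le(x_{t+1}-\bar x_{t+1})^\top Gy'_{t+2}+D_x(x_{t+1},x_r)-D_x(\bar x_{t+1},x_r).$$

Add these two inequalities. Let $d_t=\|x_t-\bar x_t\|_1$, so that $d_t^2\le2\eta_xU_t$. By (6), $\|y'_{t+2}-y'_t\|_1\le\eta_y(d_t+d_{t+1})$. The remaining bilinear term is hence at most

$$\eta_yd_{t+1}(d_t+d_{t+1})+d_{t+1}\|y'_t-y_t\|_1\le bU_{t+1}+\tfrac b4U_t+D_y(y_t,y'_t)/b.$$

Since $q_xq_y+b/4\le q$, the total energy $\Psi(\bar x_{t+1})/b_y+qU_t$ grows by at most $\Gamma q^{t-r}E_r$ in step $t$. It starts at $\Psi(x_{r+1})/b_y$. With $\xi=D_x(\bar x_s,x_r)$, we conclude that

$$H(\bar x_s)\le H(x_{r+1})-\xi+\Gamma E_r.\tag{11}$$

Moreover, (6), (10) and Lemma 5(3) give

$$D_y(y_s,\sigma(u))\le\xi/b+\Gamma E_r\qquad\text{for }u\in\{x_r,x_{r+1}\}.\tag{12}$$

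Now unroll (9) and pair it with $y_s$. Since $\langle y_s,\zeta_s\rangle\ge0\ge\langle y'_{r+1},\zeta_{r+1}\rangle$,

$$\sum_{t=r+1}^{s-1}b_yq_y^{s-1-t}\big(\nu^y_t-H(x_{r+1})\big)\le H(\bar x_s)-H(x_{r+1})+\tau_y|\langle y_s-y'_{r+1},\zeta_{r+1}\rangle|.$$

By (12) and Lemma 5(2), the last term is at most $\xi/2+\Gamma E_r$. Together with (11) and Lemma 6(2), this proves (7).

For (8), write $z^\circ=z^\circ_{s+1}$ and note that $a_{s+1}=(x_r,y_s)$. By (2),

$$v_{s+1}\ge f(x^\circ,y_s)=f(x_r,y_s)-D_x(x^\circ,x_r)-D_x(x_r,x^\circ)+(x^\circ-x_r)^\top G(y_s-y^\circ).$$

By (5) and Lemma 5(1), the last three terms have size $O(b^{-1/2})(A_{s+1}+B_{s+1})$. Finally, $f(x_r,y_s)\ge H(x_r)-D_y(y_s,\sigma(x_r))$, so (12) and Lemma 6(2) give (8). ∎

**Accounting over epochs.** For an epoch of player $i$ from $s$ to $s'=s+k_i$, define the probability weights

$$\omega_t=\frac{b_iq_i^{s'-1-t}}{1-q_i^{k_i}},\qquad s\le t<s'.$$

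Put $\tilde y=\sum_t\omega_ty_t$ for an epoch of $x$, and $\tilde x=\sum_t\omega_tx_t$ for an epoch of $y$. At a restart time $s$ of $x$, let

$$V^x_s(u)=\frac{k_x}{1-q_x^{k_x}}\Big[D_x(u,x_s)+b_xq_x^{k_x-1}D_x(u,a^x_s)\Big],$$

and define $V^y_s$ likewise. Unrolling (1) over an epoch of $x$ gives

$$\ln x_{s'}-\ln x_s=-b_xq_x^{k_x-1}(\ln x_s-\ln a^x_s)-\eta_x\sum_{t=s}^{s'-1}q_x^{s'-1-t}(Gy_t-\nu^x_t\mathbf 1).\tag{13}$$

Since $a^x_{s'}=x_s$, we obtain the exact identities

$$
\begin{aligned}
V^x_{s'}(u)-V^x_s(u)&=k_x\Big[f(u,\tilde y)-\sum_t\omega_t\nu^x_t\Big],\\
V^y_{s'}(w)-V^y_s(w)&=k_y\Big[\sum_t\omega_t\nu^y_t-f(\tilde x,w)\Big].
\end{aligned}\tag{14}
$$

Let $V_T(z)$ be the sum of $V^x(x)$ and $V^y(y)$, each taken at that player's first restart at or after $T$. Put

$$\rho_T=\max_{|t-T|\le3K}\big(R_t+|v_t-v|\big)=O(1/b).$$

**Lemma 8.** *For $T'>T\ge t_0+4K$ and every profile $z=(x,y)$,*

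$$
\begin{aligned}
&V_{T'}(z)+\frac1C\sum_{t=T}^{T'}R_t+\sum_{x\text{-epochs}}k_x\big[v-f(x,\tilde y)\big]+\sum_{y\text{-epochs}}k_y\big[f(\tilde x,y)-v\big]\\
&\qquad\le V_T(z)+C(\rho_T+\rho_{T'}),
\end{aligned}
$$

*where the sums run over the epochs that start in $[T,T')$.*

*Proof.* **Step 1: clusters.** Let $\ell=\lceil c_1b^{-3/2}\rceil$ and $\epsilon=\sup_{j\ge\ell}j^2q^j$. For large $c_1$, the product $\Gamma\epsilon$ is as small as we wish for each of the finitely many $\Gamma$ below. We choose $c_1$ first, and then take $c$ in (3) much larger than $c_1$.

Group restart times that are at most $\ell$ apart into *clusters*. Since $k_0>2\ell$, a cluster contains at most one restart of each player. Let $r_n\le r'_n$ be the first and last times of cluster $n$. If $r_n<r'_n$, call the cluster *split* and let $\xi_n$ be the number from Lemma 7 or its mirror image.

The attachment points change at most twice in a cluster. So Lemma 6 gives

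$$R_t+|v_t-v_{r_n}|+|\nu^x_t-v_{r_n}|+|\nu^y_t-v_{r_n}|\le\Gamma R_{r_n}\qquad(r_n\le t\le r'_n+1).\tag{15}$$

With (7), this also shows $\xi_n\le\Gamma R_{r_n}$.

The attachment points are constant on $I_n=(r'_{n-1},r_n]$, whose length $\ell_n$ exceeds $\ell$. Let the *age* $g^i_n$ be $r_n$ minus the latest restart time of player $i$ before $r_n$. Define the progress and the error

$$P_n=g^y_nA_{r_n}+g^x_nB_{r_n},\qquad Q_n=\max(g^x_n,g^y_n)\,\ell_n\,q^{\ell_n}E_{r'_{n-1}+1}.$$

By Lemma 6(1), $g^i_nE_{r_n}\le3Q_n$ for both players.

**Step 2: errors are small relative to progress.** We claim that

$$Q_{n+1}\le\Gamma\epsilon\,(P_n+Q_n).\tag{16}$$

Suppose that only $x$ restarts in cluster $n$. Then both ages at $r_{n+1}$ are at most $2g^y_n\ell_{n+1}$, and $E_{r_n+1}\le\Gamma(E_{r_n}+A_{r_n})$, which gives (16). The case of $y$ alone is the mirror image. If both players restart, both ages are at most $2\ell_{n+1}$, and (15) gives (16).

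**Step 3: one epoch.** Put $\bar v_t=v_{r_n}$ for $r'_{n-1}<t\le r'_n$. Consider an epoch of $y$ of length $k=k_y$, from $s$ in cluster $m$ to $s'$ in cluster $p$. Only $x$ restarts in the clusters between them. Define

$$\Delta^y=k\sum_{t=s}^{s'-1}\omega_t\nu^y_t-\sum_{t=s+1}^{s'}\bar v_t.$$

Let $\Omega_n=\sum_{t=s}^{r'_n}\omega_t\le q^{s'-1-r'_n}$ and $\delta_n=v_{r_{n+1}}-v_{r_n}$. Summation by parts gives

$$\Delta^y=k\sum_{t=s}^{s'-1}\omega_t(\nu^y_t-\bar v_t)+\sum_{n=m}^{p-1}(r'_n-s-k\Omega_n)\,\delta_n.$$

We bound the terms in four groups.

*Intermediate restarts, $m<n<p$.* Here $r'_n-s=g^y_n$, and $k=g^y_n+d$ with $d>\ell$. Hence $k\Omega_n\le(g^y_n+d)q^{d-1}\le g^y_n/2$. By Lemma 6(3), the term containing $\delta_n$ is at most $-\frac14g^y_nA_{r_n}+\Gamma Q_n$.

*Steps in $I_n$, $m<n\le p$.* By Lemma 6(2), $\nu^y_t-\bar v_t\le-A_{r_n}/2+\Gamma E_t$. Put $d=s'-r_n$. Since $kq^d\le g^y_n+1/b$, Lemma 6(1) gives

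$$k\sum_{t\in I_n,\,t<s'}\omega_tE_t\le O(1)\,kq^d\,\ell_nq^{\ell_n}E_{r'_{n-1}+1}\le\Gamma Q_n.$$

*The closing cluster.* If $s'>r_p$, apply (7) to the steps $r_p<t<s'$. They yield $-A_{r_p}/2$ per unit of weight $k\omega_t$, plus at most $-k\xi_p/2+\Gamma Q_p$, because $k\le2g^y_p$. Whether or not $s'>r_p$, the steps after $r'_{p-1}$ have total $\omega$-weight at least $1/2$. Their terms in $A_{r_p}$ thus sum to at most $-\frac14g^y_pA_{r_p}$.

*The opening cluster.* We have $k\Omega_m\le kq^{k-\ell-1}=O(\epsilon)$. By (15), the steps $t\le r'_m$ and the term $-k\Omega_m\delta_m$ contribute at most $\Gamma\epsilon(P_m+Q_m)$. The remaining term $(r'_m-s)\delta_m$ vanishes unless cluster $m$ is split and $y$ restarts first. In that case all ages at $r_m$ and $r_{m+1}$ are at least $k_0-\ell$. The mirror image of (8) then bounds the term by

$$O(\ell/b)\big(\xi_m+(P_m+P_{m+1})/k_0\big)+\Gamma Q_m.$$

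The ratio $\ell/(bk_0)=O(c_1/c)$ is small, so the four groups add up to

$$
\begin{aligned}
\Delta^y\le{}&-\frac14\sum_{n=m+1}^pg^y_nA_{r_n}+\frac{P_m+P_{m+1}}{64}+\Gamma\sum_{n=m}^pQ_n\\
&+\frac{k_0}2\big(\xi_m\mathbb 1[s<r'_m]-\xi_p\mathbb 1[s'>r_p]\big).
\end{aligned}\tag{17}
$$

The mirror image of (17) bounds $\Delta^x=\sum_t\bar v_t-k_x\sum_t\omega_t\nu^x_t$.

**Step 4: summation.** Sum these bounds over the epochs that start in $[T,T')$. Clusters within $2K$ of $T$ or $T'$ contribute at most $C(\rho_T+\rho_{T'})$, and we suppress such terms.

Every other $I_n$ lies in one epoch of each player, which yields $-P_n/4$. A cluster opens at most two epochs, so the second term of (17) adds at most $P_n/16$. A split cluster opens an epoch of its first player and closes one of its second, so the $\xi$ terms cancel. By (16), $\Gamma\sum Q_n\le\frac1{16}\sum P_n$. Finally, $R_t\le C(P_n+Q_n)$ for $r'_{n-1}<t\le r'_n$. Hence

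$$\sum\Delta^x+\sum\Delta^y\le-\frac18\sum_nP_n\le-\frac1C\sum_tR_t.$$

Insert this in (14). The two players' sums of $\bar v_t-v$ cancel, except within $K$ of $T$ and $T'$. ∎

**Part 3 of the theorem.** Apply Lemma 8 with $T=4K$. From the uniform start, $V_{4K}(z)\le C\ln(2MN)$ for all $z$. Each player's epochs have total length $T'+O(K)$. Maximizing over $z$ shows that the means of the $\tilde x$ and of the $\tilde y$ have duality gap at most $C\ln(2MN)/T'$. These means use only the first $T'+K$ iterates, which proves part 3. From any other start, the same argument shows that their gap tends to zero.

**Part 1.** Every matrix game has a strictly complementary equilibrium $z^*$: each action outside its support $S$ is strictly suboptimal against $z^*$ (Goldman and Tucker 1956). Let $\pi_t$ be the mass that $z_t$ puts outside $S$. The weights $\omega_t$ are bounded below, so Lemma 8 with $z=z^*$ gives

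$$\sum_t(R_t+\pi_t)<\infty,\qquad\sup_TV_T(z^*)<\infty.$$

In particular, the coordinates in $S$ stay bounded away from zero. The points $z_t,z_{t+1},z^\circ_t,a_t$ also approach one another.

Let $\hat z$ be a limit point of $z_t$. Its support is $S$. By (2), $G\hat y$ and $G^\top\hat x$ are constant on $S$, and pairing them with $z^*$ shows that both constants equal $v$. This holds for every limit point, so $v_t\to v$ and $\rho_T\to0$. It also gives $|f(\hat x,y_t)-v|+|f(x_t,\hat y)-v|\le2\pi_t$. Lemma 8 with $z=\hat z$ now yields

$$\limsup_{T'\to\infty}V_{T'}(\hat z)\le V_T(\hat z)+C\rho_T+C\sum_{t\ge T}\pi_t.$$

The right side tends to zero along a subsequence with $z_T\to\hat z$. Hence $z_t\to\hat z$. The averages from part 3 have the same limit, so $\hat z$ is a Nash equilibrium.

**Part 2.** Now let $C$ depend on the game and the starting point. Consider the linear conditions that $x$ and $y$ each sum to one, that they vanish outside $S$, and that $Gy$ and $G^\top x$ are constant on $S$. Their only solution is $z^*$. Otherwise, by strict complementarity, a small step from $z^*$ toward another solution would give a second equilibrium.

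By (2), $z^\circ_t$ violates these conditions by at most $C(\sqrt{R_t}+\pi_t)$. Therefore $\|z_t-z^*\|^2\le Cu_t$, where $u_t=R_t+\pi_t$. Both $D(z^*,z_t)$ and $|f(z_t)-v|$ are at most $C(\|z_t-z^*\|^2+\pi_t)$, and $|v_t-f(z_t)|\le\Gamma R_t$. Letting $T'\to\infty$ in Lemma 8 gives

$$\sum_{t>T+3K}u_t\le C\sum_{|t-T|\le3K}u_t.$$

The tail sums of $u_t$ thus shrink by the factor $C/(C+1)$ every $6K+1$ steps. ∎

### Proof of Theorem 3

Take $G=\varepsilon\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and put $h=\eta\varepsilon/b$. In the coordinates $\alpha=\frac12\ln(x_1/x_2)$ and $\gamma=\frac12\ln(y_1/y_2)$, the update (1) reads

$$\alpha_{t+1}=q\alpha_t+b\alpha^a_t-bh\tanh\gamma_t,\qquad\gamma_{t+1}=q\gamma_t+b\gamma^a_t+bh\tanh\alpha_t.$$

Let $\theta=(\alpha,\gamma)$, measured in the maximum norm. For $h\le1/20$ and any schedule, induction gives

$$|\theta_t-\theta^a_t|\le4h|\theta_t|,\qquad|\theta_{t+1}-\theta_t|\le5bh|\theta_t|.$$

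Indeed, the first bound implies the second, and then $|\theta_{t+1}-\theta^a_{t+1}|\le(4-b)h|\theta_t|\le4h|\theta_{t+1}|$. In particular, $\theta_t$ never vanishes.

Divide time into blocks of length $k(k+1)$, each beginning with a restart of both players. In a block that starts at $\theta$, player $x$ runs $n=k$ epochs of length $k+1$ if $\alpha\gamma>0$. Otherwise it runs $n=k+1$ epochs of length $k$. Summing (13) over the block, for $k^2h\le1$, gives

$$\alpha'=\alpha-hn\gamma+O(h\kappa|\theta|),\qquad\gamma'=\gamma+h(k+1)\alpha+O(h\kappa|\theta|),$$

where $\kappa=k(q^k+k^2h+|\theta|^2)$.

Suppose that $\theta_t\to0$. If $c$ is large and $\varepsilon$ is small, then $\kappa$ eventually falls below any prescribed absolute constant. For $\Xi=(k+1)\alpha^2+(k+\frac12)\gamma^2$, our choice of $n$ gives

$$\ln\Xi'-\ln\Xi\ge h\Big(\frac{|\alpha\gamma|}{\alpha^2+\gamma^2}-O(\kappa)\Big).$$

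The polar angle of $\theta$ advances in each block by a small amount between $hk/2$ and $2hk$. The long-run average of $|\alpha\gamma|/(\alpha^2+\gamma^2)$ is therefore at least a positive absolute constant. So $\Xi\to\infty$, which contradicts $\theta_t\to0$. ∎

### Proof of Theorem 4

Let $W$ be the symmetric $2\times2$ matrix with eigenvalue $1/4$ on $(1,1)$ and a small eigenvalue $\varepsilon>0$ on $(1,-1)$. Chance draws $(j,l)\in\{1,2\}^2$ uniformly, tells $j$ to player $x$, and tells $l$ to player $y$. They then play matching pennies for the stake $4W_{jl}$. Since $W$ is invertible, uniform play is the only equilibrium.

With one coordinate as above for each information set, the update for $\alpha,\gamma\in\mathbb R^2$ is

$$\alpha_{t+1}=q\alpha_t+b\alpha^a_t-\eta W\tanh\gamma_t,\qquad\gamma_{t+1}=q\gamma_t+b\gamma^a_t+\eta W\tanh\alpha_t.$$

For $w=\alpha+\mathrm i\gamma$, the linearization at the equilibrium is $w_{t+1}=(qI+\mathrm i\eta W)w_t+bw^a_t$. With $w^a$ fixed, this contracts to $Jw^a$, where $J=(I-\mathrm iW/\tau)^{-1}$ and $\tau=b/\eta$.

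As $k\to\infty$, the linearized period map therefore converges. On the invariant subspace $w=Jw^a$, its limit first replaces $w^a_1$ by $(Jw^a)_1$ and then $w^a_2$ by $(Jw^a)_2$. The eigenvalues of this sweep are the roots of $(\lambda-J_{11})^2=\lambda J_{12}^2$, where

$$J_{11}=\frac{r_1+r_2}2,\qquad J_{12}=\frac{r_1-r_2}2,\qquad r_1=\frac1{1-\mathrm i/(4\tau)},\qquad r_2=\frac1{1-\mathrm i\varepsilon/\tau}.$$

If $\mu^2+J_{12}\mu-J_{11}=0$, then $\lambda=\mu^2$ is an eigenvalue. At $\varepsilon=0$ this equation has the simple root $\mu=1$, and implicit differentiation gives

$$\operatorname{Re}\frac{d\mu}{d\varepsilon}=\operatorname{Re}\frac{2\mathrm i}{\tau(3+r_1)}=\frac{2\operatorname{Im}r_1}{\tau|3+r_1|^2}>0.$$

Fix a small $\varepsilon$. For all large even $k$, the derivative of the period map at the equilibrium then has an eigenvalue of modulus greater than one.

Each step has a nonsingular Jacobian in the variables $(\alpha,\gamma,\alpha^a,\gamma^a)$. To see this, take a vector in its kernel. The attachment update forces the restarting strategy coordinates and the non-restarting attachment coordinates to vanish. The remaining strategy coordinates are annihilated by a matrix $qI+\eta\Sigma\Lambda$, with $\Sigma$ skew-symmetric and $\Lambda$ positive diagonal, so they vanish too. Since $b\ne0$, so do the remaining attachment coordinates.

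Lee et al. (2019) prove the following. For a $C^1$ map with everywhere nonsingular Jacobian, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Applying this to the period map proves the theorem. ∎
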